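# The Least Number of Measurements for State Estimation of Delayed Genetic Regulatory Networks with Reaction-Diffusion Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many measurement channels a constant-gain observer needs for a genetic regulatory network with delays, reaction-diffusion terms and Dirichlet boundary conditions. Regulation is of Hill type, and one pair of gains must serve every operating profile. For all large Hill coefficients, the answer is the least rank of $W-T$, where $W$ is the coupling matrix and $T$ ranges over matrices with an acyclic graph. This number is attained by measuring individual mRNAs, with explicit gains valid for all bounded time-varying delays. It cannot be lowered by mixing concentrations, even when the loop delay is a known positive constant. A second exact formula covers measurements of proteins alone. It gives the feedback vertex number when the mRNA kinetics are distinct. For generic weights the two counts differ by a factor of at most two, and this factor is attained. Two-sided estimates are also obtained for every Hill coefficient $H\ge2$. Three examples illustrate the results.

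## I. Introduction

Differential equation models of genetic regulatory networks (GRNs) describe how the concentrations of mRNAs and proteins evolve. Delays account for the duration of transcription and translation, and diffusion terms account for transport in space. Each concentration to be measured requires a probe or a reporter, so one would like to measure few of them and estimate the rest.

Han, Zhang, Wu and Wang [1], [2] proposed a state observer for delayed GRNs with reaction-diffusion terms. Their outputs are linear combinations of mRNA concentrations and of protein concentrations, and their gains come from linear matrix inequalities (LMIs). Later work includes reduced-order observers for delayed GRNs [3] and sampled-data estimators [4]. Belgacem [5] recently analyzed convergence certificates and their limits for a two-gene loop without delay. In these designs the measurements are given in advance. If the LMIs are infeasible, one does not learn whether a better criterion or another sensor is needed.

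Sensor numbers have been studied for other network models. Fiedler, Mochizuki, Kurosawa and Saito [6] treated ordinary differential equations with decay. They proved that a set of nodes determines the long-time dynamics for all nonlinearities on a given graph exactly when it is a feedback vertex set, that is, when it meets every cycle. Joly [7] studied observation from a single node for generic vector fields. Sun, Ching, Azuma and Akutsu [8] found best-case and worst-case sensor numbers for discrete-time networks with injective activations. To our knowledge, the following question has not been considered: *given the coupling matrix, how many channels does the observer of [1] need, and does it matter whether they measure mRNA or protein?*

We answer it for steep regulation and for gains that, like those of [1], serve every operating profile. The least number of channels is the rank distance from the coupling matrix to the acyclic matrices, which we call the feedback rank. It can equal $1$ when every feedback vertex set contains all $n$ genes. If only proteins are measured and the mRNA kinetics are distinct, the feedback vertex number is needed.

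The design combines the cancellation used in unknown-input observers [9] with high-gain scaling [10]. The lower bounds use the conformal mapping approach to gain margins [11] and Rump's sign-real spectral radius [12]. For a fixed ordering of the genes, our rank problem is the triangular completion problem of [13].

Section II states the problem and collects the lemmas. Section III gives the observers, proves that their channel numbers are minimal, and compares these numbers with feedback vertex sets. Section IV contains examples, and Section V concludes.

**Notation.** Let $\langle n\rangle=\{1,\dots,n\}$. The $i$th row of a matrix $X$ is $X_i$, and $e_i$ is the $i$th unit vector. For $J\subseteq\langle n\rangle$, the matrix $E_J$ consists of the rows of $I$ indexed by $J$. We write $\rho(X)$ for the spectral radius and $\mathrm{sv}_j(X)$ for the $j$th largest singular value, which is zero if $j>\operatorname{rank}X$. Absolute values and vector inequalities are entrywise. The symbol $\|\cdot\|$ denotes the Euclidean norm, the $L^2(\Omega)$ norm or an induced norm. The set of positive diagonal $n\times n$ matrices is $\mathcal S$.

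## II. Model Description and Preliminaries

Let $\Omega=\prod_{k=1}^l(-L_k,L_k)$. In deviations from an equilibrium, the GRN of [1] is

$$
\begin{aligned}
\partial_t\bar m&=\mathcal D\bar m-A\bar m+Wf(\bar p(t-\sigma(t))),\\
\partial_t\bar p&=\mathcal D^*\bar p-C\bar p+B\bar m(t-\tau(t)),
\end{aligned}\tag{1}
$$

where $\mathcal D=\sum_kD_k\partial_{x_k}^2$ and $\mathcal D^*=\sum_kD_k^*\partial_{x_k}^2$. The matrices $A,B,C,D_k,D_k^*\in\mathcal S$ have diagonal entries $a_i,b_i,c_i,D_{ik},D^*_{ik}$, and $W=[w_{ij}]$ is a real $n\times n$ matrix. The delays are continuous with values in $[0,d]$. The regulation function is

$$
f_i(y)=g(p_i^*(x)+y_i)-g(p_i^*(x)),\qquad g(s)=\frac{s^H}{1+s^H},
$$

with $H\ge2$ and $g(s)=0$ for $s<0$. The basal transcription rates enter (1) only through $p^*$. Any continuous $p^*:\overline\Omega\to[0,\infty)^n$ that vanishes on $\partial\Omega$ is allowed and is called an *operating profile*. Put

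$$\kappa=\max g'\ge g'(1)=H/4 .$$

The outputs are $z_m=M\bar m$ and $z_p=N\bar p$. The *number of channels* is $\operatorname{rank}M+\operatorname{rank}N$. The observer is

$$
\begin{aligned}
\partial_t\hat m&=\mathcal D\hat m-A\hat m+Wf(\hat p(t-\sigma(t)))+K_1(z_m-M\hat m),\\
\partial_t\hat p&=\mathcal D^*\hat p-C\hat p+B\hat m(t-\tau(t))+K_2(z_p-N\hat p).
\end{aligned}\tag{2}
$$

The errors $m=\bar m-\hat m$ and $p=\bar p-\hat p$ satisfy

$$
\begin{aligned}
\partial_tm&=\mathcal Dm-(A+K_1M)m+W\bar f,\\
\partial_tp&=\mathcal D^*p-(C+K_2N)p+Bm(t-\tau(t)),
\end{aligned}\tag{3}
$$

where $\bar f=f(\bar p(t-\sigma(t)))-f(\hat p(t-\sigma(t)))$, so that $|\bar f|\le\kappa|p(t-\sigma(t))|$. All unknowns vanish on $\partial\Omega$. Initial histories lie in $\mathcal X=C([-d,0],L^2(\Omega)^{2n})$. Since $f$ is globally Lipschitz, weak solutions are unique and exist for all $t\ge0$.

**Definition 1.** The gains $K_1,K_2$ are *admissible* if the zero solution of (3) is globally asymptotically stable in $\mathcal X$ for every operating profile and every solution of (1).

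Any valid criterion that uses only the sector bound $[0,\kappa]$ on the regulation function produces admissible gains. Our lower bounds will be proved under the following assumption. They therefore apply to any design whose class of delays contains one such pair.

**Assumption 1.** The delays are constant, and $h:=\tau+\sigma>0$.

The graph of a square matrix $T$ has an arc $j\to i$ when $t_{ij}\ne0$. We call $T$ *acyclic* if this graph has no cycle, loops included. Equivalently, $T$ is strictly lower triangular after the genes are renumbered.

**Definition 2.** For a partition $\mathcal P=\{P_1,\dots,P_\nu\}$ of $\langle n\rangle$, let

$$
\operatorname{fr}_{\mathcal P}(W)=\min_{T\text{ acyclic}}\ \sum_{c=1}^{\nu}\operatorname{rank}E_{P_c}(W-T).
$$

The partition with one block gives the *feedback rank*

$$\operatorname{fr}(W)=\min_{T\text{ acyclic}}\operatorname{rank}(W-T).$$

The partition into singletons gives the least number of rows that must be changed to make $W$ acyclic. This is the size $\operatorname{fv}(W)$ of a smallest feedback vertex set. Subadditivity of rank gives $\operatorname{fr}\le\operatorname{fr}_{\mathcal P}\le\operatorname{fv}$. Also $\operatorname{fr}_{\mathcal P}(BW)=\operatorname{fr}_{\mathcal P}(W)$, because $T$ and $BT$ have the same graph.

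The *kinetic partition* $\mathcal K$ puts $i$ and $j$ in one block when $a_i=a_j$ and $D_{ik}=D_{jk}$ for all $k$.

**Definition 3.** A set $J\subseteq\langle n\rangle$ is *$\mathcal P$-decoding* if the genes can be numbered, with $J$ first, so that for every $c$ and every $i\in P_c\setminus J$,

$$
W_i\in\operatorname{span}\{W_j:j\in J\cap P_c\}+\operatorname{span}\{e_j^T:j<i\}.\tag{4}
$$

For the partition with one block, we simply say that $J$ is *decoding*.

Thus the regulatory input of each gene outside $J$ can be computed from the inputs of the genes in $J$ and the proteins of earlier genes. In matrix form,

$$
W=T+ZE_JW,\qquad Z=\begin{bmatrix}I\\Y\end{bmatrix},\qquad E_JT=0,\tag{5}
$$

where $T$ is strictly lower triangular and $Y$ links only genes in the same block. A feedback vertex set satisfies (5) with $Y=0$.

The first three lemmas are algebraic.

**Lemma 1.** For integers $r_1,\dots,r_\nu\ge0$, the following are equivalent.

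(a) Some acyclic $T$ satisfies $\operatorname{rank}E_{P_c}(W-T)\le r_c$ for all $c$.

(b) Along some sequence of matrices $S\in\mathcal S$, $\mathrm{sv}_{r_c+1}(E_{P_c}S^{-1}WS)\to0$ for all $c$.

(c) Some $\mathcal P$-decoding set $J$ satisfies $|J\cap P_c|\le r_c$ for all $c$.

In particular, the smallest $\mathcal P$-decoding set has size $\operatorname{fr}_{\mathcal P}(W)$.

*Proof.* By (5), (c) implies (a). Given (a), make $T$ strictly lower triangular and take

$$S=\operatorname{diag}(\varepsilon^{-1},\dots,\varepsilon^{-n}).\tag{6}$$

Then $(S^{-1}TS)_{ij}=\varepsilon^{i-j}t_{ij}\to0$ as $\varepsilon\to0$, which gives (b).

Assume (b). Write $\tilde W=S^{-1}WS=X+o(1)$ with $\operatorname{rank}E_{P_c}X\le r_c$. In each block choose rows of $X$ that form a basis of maximal volume for the row space of that block. Let $J$ collect their indices. By Cramer's rule, each $i\in P_c$ satisfies $X_i=\sum_{j\in J\cap P_c}y_{ij}X_j$ with $|y_{ij}|\le1$. Hence $\tilde W_i-\sum_jy_{ij}\tilde W_j\to0$.

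Pass to a subsequence on which $J$ is fixed and, after one renumbering, $S_{11}\le\dots\le S_{nn}$. The $k$th entry of the last limit reads

$$
\frac{S_{kk}}{S_{ii}}\Big(w_{ik}-\sum_{j\in J\cap P_c}y_{ij}\frac{S_{ii}}{S_{jj}}w_{jk}\Big)\to0 .
$$

For $k\ge i$, the bracket therefore tends to zero. So, on the columns $i,\dots,n$, the row $W_i$ is a limit of combinations of the rows $W_j$ with $j\in J\cap P_c$. Their span is closed, and (4) follows. Moving $J$ to the front only adds predecessors to the other genes. ∎

Call a real vector $v\ne0$ *self-sustaining* if $\operatorname{supp}v\subseteq\operatorname{supp}Wv$.

**Lemma 2.** A set $J$ is decoding if and only if $\ker E_JW$ contains no self-sustaining vector. Every subspace of codimension less than $\operatorname{fr}(W)$ contains such a vector.

*Proof.* Let $J$ be decoding and let $0\ne v\in\ker E_JW$. The first index $i$ of $\operatorname{supp}v$ has $W_iv=0$, either because $i\in J$ or by (4). So $v$ is not self-sustaining.

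Now let a subspace $V$ contain no self-sustaining vector. Number the genes one at a time. At each stage let $V'$ consist of the vectors of $V$ that vanish on the genes already numbered. Some remaining gene $i$ has $W_iV'=0$. Otherwise $V'$, which is not a finite union of proper subspaces, would contain a vector with $W_iv\ne0$ for all remaining $i$, and this vector would be self-sustaining. Give such a gene the next number. In the end,

$$W_i\in V^\perp+\operatorname{span}\{e_j^T:j<i\}\qquad\text{for all }i,$$

where $V^\perp$ is the space of rows annihilating $V$. Hence $\operatorname{fr}(W)\le\operatorname{codim}V$. For $V=\ker E_JW$, moving $J$ to the front gives (4). ∎

The sign-real spectral radius [12] of a real $n\times n$ matrix is

$$\operatorname{sr}(X)=\max\{c\ge0:|Xv|\ge c|v|\text{ for some real }v\ne0\}.$$

The first inequality below is classical. The second is Zhang's sharp form [14] of an estimate of Rump. We recall the short proofs.

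**Lemma 3.** $\inf_{S\in\mathcal S}\|S^{-1}XS\|\le\rho(|X|)\le n\operatorname{sr}(X)$.

*Proof.* Let $X'\ge|X|$ have positive entries, with right and left Perron vectors $u,u'$. For $S=\operatorname{diag}\sqrt{u_i/u_i'}$, the matrix $S^{-1}X'S$ has equal left and right Perron vectors, so its norm is $\rho(X')$. Let $X'\to|X|$.

Next suppose $\varrho=\rho(|X|)>0$, and let $|X|u=\varrho u$ with $0\ne u\ge0$. For $u_i>0$, the functional $y\mapsto\sum_jx_{ij}u_jy_j/(\varrho u_i)$ has norm one on $\ell_\infty^n$. By Ball's plank theorem [15], given at most $n$ unit functionals on a finite-dimensional real normed space, there is a point $y$ of the unit ball where all have modulus at least $1/n$. Then $v_j=u_jy_j$ gives $v\ne0$ and $|Xv|\ge(\varrho/n)|v|$. ∎

The next two lemmas are standard stability tools. The second is a Halanay-type inequality.

**Lemma 4.** Let $\Pi$ be an orthogonal projector, let $\omega\ge0$, and let $y$ solve

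$$\partial_ty=\sum_k\hat D_k\partial_{x_k}^2y-\hat Ay-\omega\Pi y+u$$

with Dirichlet conditions. Suppose that, for some $a>0$ and all $\phi\in H_0^1(\Omega)^n$,

$$\sum_k\langle\partial_{x_k}\phi,\hat D_k\partial_{x_k}\phi\rangle+\langle\phi,\hat A\phi\rangle\ge a\|\phi\|^2.$$

Then, with $\delta=a/(a+2\omega)$,

$$\frac{d}{dt}\|y\|^2\le-a\|y\|^2+\frac1a\big(\|(I-\Pi)u\|^2+\delta\|\Pi u\|^2\big).$$

*Proof.* Green's identity bounds the derivative by

$$-a\|y\|^2-a\|(I-\Pi)y\|^2-(a+2\omega)\|\Pi y\|^2+2\langle y,u\rangle.$$

Complete the square on the range and on the kernel of $\Pi$. ∎

**Lemma 5.** Let $V_1,V_2\ge0$ be continuous on $[-d,\infty)$ and locally absolutely continuous on $[0,\infty)$. Suppose that, almost everywhere,

$$\dot V_1\le a\big(-V_1+\theta_1V_2(t-\sigma(t))\big),\qquad \dot V_2\le a'\big(-V_2+\theta_2V_1(t-\tau(t))\big),$$

where $a,a'>0$, $\theta_1,\theta_2\ge0$ and $\theta_1\theta_2<1$. Then $V_1+V_2\le ce^{-\eta t}\max_{[-d,0]}(V_1+V_2)$, where $c,\eta>0$ depend only on these constants and $d$.

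*Proof.* Choose $\xi_1,\xi_2>0$ with $\theta_1\xi_2<\xi_1$ and $\theta_2\xi_1<\xi_2$. For small $\eta>0$, the functions $\xi_ie^{-\eta t}$ satisfy the reversed inequalities strictly. Take a multiple of them that strictly dominates the initial data. The integrated inequalities exclude a first time of contact. ∎

The last lemma is the source of all our lower bounds for (2). Let $\Lambda$ be the set of vectors $\lambda$ with $\lambda_k=(j_k\pi/2L_k)^2$ for positive integers $j_k$. The corresponding Dirichlet mode is $\phi_\lambda=\prod_k\sin(\sqrt{\lambda_k}(x_k+L_k))$. Write $\lambda^0$ for the vector with all $j_k=1$. For $\zeta=(s,\lambda)$, put

$$\mathcal A(\zeta)=sI+A+\sum_k\lambda_kD_k,\qquad \mathcal C(\zeta)=sI+C+\sum_k\lambda_kD_k^*,$$

$$G=(\mathcal C+K_2N)^{-1}B(\mathcal A+K_1M)^{-1}W,\qquad G_0=\mathcal C^{-1}B\mathcal A^{-1}W.$$

**Lemma 6.** Let Assumption 1 hold, and let the gains be admissible. Then $G(s,\lambda)$ exists for all $s>0$ and $\lambda\in\Lambda$, and

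$$\kappa\operatorname{sr}(G(s,\lambda))\le\frac{4(3+2\sqrt2)}{(1-e^{-hs})^2}.\tag{7}$$

*Proof.* Call a diagonal matrix $\Delta$ with entries in $[0,\kappa]$ a slope matrix.

*Step 1: linearization.* Consider the linear system obtained from (3) by setting $\bar f=\Delta p(t-\sigma)$. We show that, for constant $\Delta$, it has no nonzero solution $e^{st}\phi_\lambda\operatorname{col}(m_0,p_0)$ with $\operatorname{Re}s>0$.

Fix $t_0>d$. Let $\mathcal L_\Delta$ be the time-$t_0$ map of the linear system on $\mathcal X$, where $\Delta$ may also depend on $x$. It is compact, since the diffusion semigroup is compact and $t_0$ exceeds the delays [16]. A growing solution would therefore give an isolated eigenvalue $e^{st_0}$ outside the closed unit disc.

Fix $0<\epsilon<\min\{1,4/l\}$, and let $\|\cdot\|_*$ be the norm of $L^{2/(1+\epsilon)}$. The diffusion semigroup maps this space into $L^2$ with norm $O(t^{-l\epsilon/4})$, which is integrable at zero. By variation of constants and Gronwall's inequality, an added forcing term $u$ changes the time-$t_0$ state by $O(\sup_{t\le t_0}\|u(t)\|_*)$. This bound is uniform over slope matrices.

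The function $g'$ takes every value in $[0,\kappa]$ on $[0,\infty)$. Choose a profile for which $\Delta'(x)=\operatorname{diag}g'(p_i^*(x))$ equals $\Delta$ outside a thin boundary layer. Hölder's inequality gives

$$\|(\Delta'-\Delta)p\|_*\le\|\Delta'-\Delta\|_{L^{2/\epsilon}}\|p\|.$$

So $\mathcal L_{\Delta'}\to\mathcal L_\Delta$ in norm as the layer shrinks. Fix the layer so thin that $\rho(\mathcal L_{\Delta'})>1$.

For this profile, take the solution $\bar m=\bar p=0$ of (1). Then (3) is autonomous. Since $g'$ is bounded and Lipschitz,

$$\|\bar f-\Delta'p(t-\sigma)\|_*=O(\|p(t-\sigma)\|^{1+\epsilon}).$$

Hence the time-$t_0$ map of (3) is $\varphi\mapsto\mathcal L_{\Delta'}\varphi+O(\|\varphi\|_{\mathcal X}^{1+\epsilon})$. For a continuous map of this form on a Banach space, zero is unstable whenever the linear part has spectral radius greater than one [17, Theorem 5.1.5]. This contradicts admissibility.

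*Step 2: the delay bounds the eigenvalues.* Fix $\lambda$. Step 1 with $\Delta=0$ shows that $\mathcal A+K_1M$ and $\mathcal C+K_2N$ are invertible for $\operatorname{Re}s>0$. Thus $G$ is analytic there, and it tends to zero as $|s|\to\infty$.

For any constant slope matrix, Step 1 now says that $I-e^{-hs}G\Delta$ is invertible. The same holds for $\theta\Delta$ with $0<\theta\le1$. So $e^{-hs}G\Delta$ has no eigenvalue in $[1,\infty)$.

The map $w\mapsto4w/(1+w)^2$ takes the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. Its inverse $\psi$ satisfies $|\psi(z)|\le\min\{1,|z|\}$. By the holomorphic functional calculus, the functions

$$u_j(s)=\operatorname{tr}\big[e^{hs}\psi(e^{-hs}G\Delta)\big]^j,\qquad j\ge1,$$

are analytic for $\operatorname{Re}s>0$. They satisfy $|u_j(s)|\le n\min\{e^{h\operatorname{Re}s},\|G\Delta\|\}^j$, and so they vanish at infinity. Apply the maximum principle on $\operatorname{Re}s\ge\eta$ and let $\eta\to0$. This gives $|u_j|\le n$.

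Recall that $\rho(X)=\limsup_j|\operatorname{tr}X^j|^{1/j}$. For real $s>0$ and any eigenvalue $\mu$ of $G\Delta$, the number $w=\psi(e^{-hs}\mu)$ therefore satisfies $|w|\le e^{-hs}$. Since $\mu=4e^{hs}w/(1+w)^2$, we obtain

$$\rho(G\Delta)\le\Gamma:=4(1-e^{-hs})^{-2}.\tag{8}$$

*Step 3: removal of the sign restriction.* Let $|Gv|\ge c|v|$ with $v\ne0$ and $c>0$. Then $\Theta Gv=cv$ for some diagonal $\Theta$ with entries in $[-1,1]$, so $\rho(G\Theta)\ge c$. Put

$$\Delta(\theta)=\frac\kappa2\Big[I+\frac\theta3(2\Theta-I)\Big].$$

This is a slope matrix for $-1\le\theta\le1$, and $\Delta(3)=\kappa\Theta$. The real polynomial $\operatorname{tr}(G\Delta(\theta))^j$ has degree at most $j$. By (8), it is bounded by $n\Gamma^j$ on $[-1,1]$. The extremal property of Chebyshev polynomials bounds its modulus at $\theta=3$ by $n\Gamma^j(3+2\sqrt2)^j$. Taking $j$th roots gives $\kappa c\le(3+2\sqrt2)\Gamma$. ∎

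## III. Observer Design

We first construct observers from decoding sets. We then prove that no other choice of measurements and gains does better.

**Theorem 1.** Consider either of the following designs, with $Z$ as in (5).

(i) $J$ is decoding, $M=E_J$, $N=0$, and $K_1=\omega Z$.

(ii) $J$ is $\mathcal K$-decoding, $M=0$, $N=E_J$, and $K_2=\omega BZE_JB^{-1}E_J^T$.

For every $H\ge2$ there is an $\omega_0$, independent of the delays and of $d$, such that the gains are admissible for all $\omega\ge\omega_0$. The error decays exponentially.

*Proof.* Number the genes as in (5), take $S$ from (6), and put

$$R=\begin{bmatrix}I&0\\-Y&I\end{bmatrix},\qquad Q=S^{-1}R,\qquad\Pi=E_J^TE_J.$$

Then $QZE_JQ^{-1}=\Pi$, $RW=T+\Pi W$ and $\Pi T=0$. Write $T_\varepsilon=S^{-1}TS$ and $W_\varepsilon=S^{-1}WS$. In the variables $y=Qm$, $z=QB^{-1}p$ and $u=S^{-1}\bar f$, system (3) becomes

$$
\begin{aligned}
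\partial_ty&=Q(\mathcal D-A)Q^{-1}y-\omega_1\Pi y+(T_\varepsilon+\Pi W_\varepsilon)u,\\
\partial_tz&=Q(\mathcal D^*-C)Q^{-1}z-\omega_2\Pi z+y(t-\tau(t)).
\end{aligned}\tag{9}
$$

Here $(\omega_1,\omega_2)$ is $(\omega,0)$ in case (i) and $(0,\omega)$ in case (ii).

For diagonal $X$, the matrix $RXR^{-1}-X$ is strictly lower triangular. So $QXQ^{-1}\to X$ as $\varepsilon\to0$. Likewise $QS\to I$ and $T_\varepsilon\to0$. For small $\varepsilon$, Lemma 4 therefore applies to both equations with $a=\frac12\min_i\{a_i,c_i\}$. Since $S^{-1}p=B(QS)^{-1}z$, we also have

$$\|u(t)\|\le2\kappa\|B\|\,\|z(t-\sigma(t))\|.$$

Let $\delta=a/(a+2\omega)$ and $V_2=\|z\|^2$. In case (i), take $V_1=\|y\|^2$. In case (ii), $Q$ commutes with $A$ and every $D_k$, because $Y$ links only genes with equal mRNA kinetics. Lemma 4 then applies separately to $\Pi y$ and $(I-\Pi)y$, and we take

$$V_1=\|(I-\Pi)y\|^2+\delta\|\Pi y\|^2.$$

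In both cases we obtain the inequalities of Lemma 5, with $a'=a$ and

$$\theta_1=\frac{4\kappa^2\|B\|^2}{a^2}\big(\|T_\varepsilon\|^2+\delta\|W_\varepsilon\|^2\big),\qquad\theta_2=\frac1{a^2}.$$

Choosing first $\varepsilon$ small and then $\omega$ large gives $\theta_1\theta_2<1$. ∎

To treat a prescribed number $r\in\{0,\dots,n\}$ of channels, define

$$\gamma_r=\inf_{S\in\mathcal S}\mathrm{sv}_{r+1}(S^{-1}BWS),$$

$$\alpha_i=a_i+\frac{\pi^2}4\sum_k\frac{D_{ik}}{L_k^2},\qquad\beta_i=c_i+\frac{\pi^2}4\sum_k\frac{D^*_{ik}}{L_k^2}.$$

Let $\alpha=\min_i\alpha_i$ and $\beta=\min_i\beta_i$. The next theorem identifies $1/\gamma_r$ as the slope that $r$ channels can tolerate, up to factors independent of $W$ and $r$.

**Theorem 2.** Let $H\ge2$.

(i) If $\kappa\gamma_r<\alpha\beta$, then some $M$ of rank $r$, with $N=0$, has gains that are admissible for all bounded delays.

(ii) Under Assumption 1, if some measurements with at most $r$ channels have admissible gains, then

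$$\kappa\gamma_r\le60\,n\max_i\,(\alpha_i+h^{-1})(\beta_i+h^{-1}).\tag{10}$$

*Proof.* (i) Choose $S\in\mathcal S$ such that $\tilde W=S^{-1}BWS$ satisfies $\kappa\,\mathrm{sv}_{r+1}(\tilde W)<\alpha\beta$. Let the columns of $U$ be the first $r$ left singular vectors of $\tilde W$. Take

$$M=U^TS^{-1}B,\qquad K_1=\omega B^{-1}SU.$$

For $y=S^{-1}Bm$ and $z=S^{-1}p$, we get

$$\partial_ty=(\mathcal D-A)y-\omega UU^Ty+\tilde WS^{-1}\bar f,\qquad\partial_tz=(\mathcal D^*-C)z+y(t-\tau(t)).$$

By Wirtinger's inequality, Lemma 4 applies with the constants $\alpha$ and $\beta$. It gives the inequalities of Lemma 5 for $\|y\|^2$ and $\|z\|^2$, with

$$\theta_1\theta_2=\frac{\kappa^2}{\alpha^2\beta^2}\Big(\mathrm{sv}_{r+1}(\tilde W)^2+\frac{\alpha}{\alpha+2\omega}\|\tilde W\|^2\Big).$$

This is less than one for large $\omega$.

(ii) Evaluate all matrices at $\zeta=(1/h,\lambda^0)$. By the resolvent identity, $\operatorname{rank}(G-G_0)\le r$. Since $\mathcal A\mathcal CG_0=BW$, the matrix $BW-\mathcal A\mathcal CG$ has rank at most $r$. Lemma 3 now gives

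$$\gamma_r\le\|\mathcal A\mathcal C\|\inf_{S\in\mathcal S}\|S^{-1}GS\|\le n\|\mathcal A\mathcal C\|\operatorname{sr}(G).$$

At $s=1/h$, the right side of (7) is less than $60$. ∎

We can now state the main result.

**Theorem 3.** Let Assumption 1 hold, and fix all network parameters except $H$. There is an $H_0$ such that the following hold for every $H\ge H_0$.

(i) The least number of channels for which admissible gains exist is $\operatorname{fr}(W)$. It is attained by measuring $\operatorname{fr}(W)$ individual mRNAs.

(ii) The measurements $M=E_J$, $N=0$ have admissible gains if and only if $J$ is decoding.

(iii) Subject to $M=0$, the least number of channels is $\operatorname{fr}_{\mathcal K}(W)$. It is attained by measuring individual proteins. If no two mRNAs have the same kinetics, it equals $\operatorname{fv}(W)$.

*Proof.* All existence claims follow from Lemma 1 and Theorem 1. It remains to prove necessity.

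(i) If $r<\operatorname{fr}(W)=\operatorname{fr}(BW)$, then $\gamma_r>0$ by Lemma 1. Since $\kappa\ge H/4$, inequality (10) fails for large $H$.

(ii) If $J$ is not decoding, Lemma 2 gives a self-sustaining $v$ with $E_JWv=0$. Take $\zeta=(1/h,\lambda^0)$. As $\mathcal A$ is diagonal,

$$(\mathcal A+K_1E_J)\mathcal A^{-1}Wv=Wv.$$

Thus every admissible gain has $Gv=G_0v$. The support of $G_0v$ is that of $Wv$. Hence $|Gv|\ge c|v|$ for some $c>0$ independent of the gain and of $H$. This contradicts (7) for large $H$. There are only finitely many sets $J$, so one threshold serves them all.

(iii) Suppose that admissible gains with $M=0$ and $\operatorname{rank}N\le r$ exist along a sequence $H\to\infty$. Both $N$ and $K_2$ may vary with $H$. We show that $\operatorname{fr}_{\mathcal K}(W)\le r$. All limits below are taken along subsequences.

We first find one scaling that works at many frequencies and modes. By Cramer's rule,

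$$G_{ij}(\zeta)=\eta_{ij}\,q_{ij}(\zeta)/q_0(\zeta),$$

where $\eta_{ij}\ge0$, and $q_{ij},q_0$ are real polynomials of degree at most $2n$ whose coefficient vectors have norm one. We may assume that these polynomials converge. Their limits are nonzero.

Let $\mathcal Z$ be the set of points of $(0,\infty)\times\Lambda$ at which none of the limits vanishes. Since $(0,\infty)\times\Lambda$ is a product of infinite sets, no nonzero polynomial vanishes on all of $\mathcal Z$.

Fix $\zeta_0\in\mathcal Z$. Lemmas 3 and 6 give matrices $S\in\mathcal S$ with $S^{-1}G(\zeta_0)S\to0$. For each $\zeta\in\mathcal Z$ there is a constant $c_\zeta$ such that $|G(\zeta)|\le c_\zeta|G(\zeta_0)|$ entrywise for large $H$. Therefore

$$S^{-1}G(\zeta)S\to0\qquad\text{for every }\zeta\in\mathcal Z.\tag{11}$$

Next we separate the kinetic blocks $P_1,\dots,P_\nu$. On $P_c$, the matrix $\mathcal A(\zeta)$ is a scalar $\ell_c(\zeta)$. Let $U$ be the orthogonal projector whose kernel is the range of $S^{-1}K_2N$, and let $\tilde W=S^{-1}BWS$. Multiply the identity $(\mathcal C+K_2N)G=\mathcal A^{-1}BW$ by $US^{-1}$ on the left and by $S$ on the right. By (11),

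$$\sum_{c=1}^\nu\frac{UE_{P_c}^TE_{P_c}\tilde W}{\ell_c(\zeta)}=U\mathcal C(\zeta)S^{-1}G(\zeta)S\to0,\qquad\zeta\in\mathcal Z.$$

The affine functions $\ell_c$ are distinct and monic in $s$. Their reciprocals are thus linearly independent as rational functions, and hence as functions on $\mathcal Z$. Choose $\zeta_1,\dots,\zeta_\nu\in\mathcal Z$ for which the matrix $[1/\ell_c(\zeta_j)]$ is invertible. Solving for the numerators gives

$$UE_{P_c}^TE_{P_c}\tilde W\to0\qquad\text{for every }c.\tag{12}$$

Finally we count dimensions. We may assume that $U$ tends to a projector $U_\infty$, whose kernel has dimension at most $r$. Put $r_c=\dim\ker(U_\infty E_{P_c}^T)$. The blocks are disjoint, so $\sum_cr_c\le r$.

The largest $|P_c|-r_c$ singular values of $UE_{P_c}^T$ stay bounded away from zero. Let $\Theta_c$ project onto the corresponding right singular vectors. By (12), $\Theta_cE_{P_c}\tilde W\to0$. Since $I-\Theta_c$ has rank $r_c$, it follows that $\mathrm{sv}_{r_c+1}(E_{P_c}\tilde W)\to0$. Lemma 1 gives $\operatorname{fr}_{\mathcal K}(W)=\operatorname{fr}_{\mathcal K}(BW)\le r$. ∎

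The next theorem shows how much mRNA measurements can save. Call $W$ *generic* if a minor vanishes only when it vanishes for every matrix with the same zero pattern. Almost all weights on a given graph are generic.

**Theorem 4.**

(i) If $W$ is generic, then $\frac12\operatorname{fv}(W)\le\operatorname{fr}(W)\le\operatorname{fv}(W)$.

(ii) If, in addition, every $w_{ii}\ne0$, then $\operatorname{fv}(W)=n$ and $\operatorname{fr}(W)=n-\mu$. Here $\mu$ is the largest number of vertex-disjoint arcs that are not loops.

(iii) Computing $\operatorname{fr}(W)$ is NP-hard, even for matrices with entries $0$ and $1$.

*Proof.* (i) Let $J$ be a smallest decoding set, with its numbering. Let $F$ consist of those $k\notin J$ for which column $k$ of $E_JW$ is not spanned by the later columns. These columns are independent, so $|F|\le|J|$.

Suppose that $w_{ik}\ne0$ for some $i\le k$ with $i,k\notin J\cup F$. Put $F'=\{j\in F:j>k\}$. Columns $k,\dots,n$ of $E_JW$ have rank $|F'|$. By (4), appending row $i$ does not increase this rank.

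On the other hand, some $J'\subseteq J$ gives a nonsingular $J'\times F'$ submatrix, possibly empty. Border it with row $i$ and column $k$. The entry $w_{ik}$ has a nonzero cofactor, so the bordered minor is nonzero by genericity. This is a contradiction. Hence $W$ is strictly lower triangular outside $J\cup F$, and $\operatorname{fv}(W)\le2|J|$.

(ii) Every gene has a loop, so $\operatorname{fv}(W)=n$ and $J\cup F=\langle n\rangle$. Take a nonzero minor with columns $F$ and rows in $J$. A nonzero term in its expansion gives $|F|$ disjoint arcs. Thus $n-|J|\le\mu$.

Conversely, let $F$ be the set of tails of $\mu$ disjoint arcs, and let $J$ be its complement. By genericity, the $J\times F$ submatrix has full column rank. So (4) holds, and $J$ is decoding.

(iii) Given a digraph, subdivide every arc by a new node, and let $W$ be the resulting $0$–$1$ matrix. A feedback vertex set of the original digraph is one for $W$, and is therefore decoding.

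Conversely, let $J$ be decoding. Replace each new node of $J$ by the tail of its arc, obtaining $J'$. Suppose that an original cycle avoids $J'$. The indicator $v$ of the subdivided cycle then satisfies $Wv\ge v$ and $E_JWv=0$, contrary to Lemma 2. So $\operatorname{fr}(W)$ is the feedback vertex number of the original digraph, which is NP-hard to compute [18]. ∎

Two remarks place these results in context.

**Remark 1.** The results go beyond [1] and [6] in the following respects.

1. Theorems 2(ii) and 3 constrain the observer itself. No refinement of a Lyapunov–Krasovskii functional or an integral inequality can remove these limits.

2. Suppose that individual concentrations are measured. Restrict the LMIs of [1, Theorem 1] to vectors whose blocks vanish on the measured genes. The gain terms disappear. Since the matrices $P_j,\Lambda_j$ there are diagonal, what remains is the same criterion for the unmeasured subnetwork with no output. By Theorem 3, that subnetwork has admissible zero gains for large $H$ only if it is acyclic. So that criterion needs a feedback vertex set, whereas Theorem 1 needs only a decoding set.

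3. The necessity of a feedback vertex set in [6] concerns all nonlinearities on a graph. The saving here comes from additive regulation with known weights. The block $Y$ of the gain uses them to cancel feedback among unmeasured genes.

**Remark 2.** If regulation need not be increasing, the bound $\operatorname{fr}(W)$ applies to every estimator. Let $M,N$ have fewer than $\operatorname{fr}(W)$ channels, and take $\zeta=(0,\lambda^0)$. By Lemma 2, some self-sustaining $v$ satisfies $M\mathcal A^{-1}Wv=0$ and $NG_0v=0$. Choose a real diagonal $\Delta$ with $\Delta G_0v=v$. For $f(y)=\Delta y$, the pair

$$\bar m=\phi_{\lambda^0}\mathcal A^{-1}Wv,\qquad\bar p=\phi_{\lambda^0}G_0v$$

is a nonzero steady state of (1) with zero output. No estimator can distinguish it from the zero solution. The proof of Theorem 1 uses only a Lipschitz bound. Hence $\operatorname{fr}(W)$ is also the least number of fixed channels that permit state estimation, by any method, for all componentwise Lipschitz regulation functions.

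## IV. Illustrative Examples

**Example 1.** Consider a toggle switch with self-activation, with $l=1$, $L_1=\pi/2$ and

$$W=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\quad A=\operatorname{diag}(1,2),\quad B=C=I,\quad D_1=D_1^*=0.1I.$$

Here $\operatorname{fv}(W)=2$. However, $W_2=-2W_1+3e_1^T$, so $\{1\}$ is decoding and $\operatorname{fr}(W)=1$. Theorem 1 gives $M=[1\ \ 0]$ and $K_1=\omega\operatorname{col}(1,-2)$. With $y=2m_1+m_2$, the mRNA errors satisfy

$$
\begin{aligned}
\partial_tm_1&=0.1\,\partial_x^2m_1-(1+\omega)m_1+2\bar f_1-\bar f_2,\\
\partial_ty&=0.1\,\partial_x^2y-2y+2m_1+3\bar f_1.
\end{aligned}
$$

The self-activation of gene 2 has cancelled from the second equation. Apply the comparison argument of Lemma 5 to $\|m_1\|,\|p_1\|,\|y\|,\|p_2\|$. Use the weights $1,\ 1,\ 1+1.5\kappa,\ 3+1.5\kappa$, with the last three slightly enlarged in turn. This shows that every $\omega\ge5\kappa+1.5\kappa^2$ is admissible for all bounded delays.

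For $H\ge5$ we have $2\kappa>\alpha_2\beta_2=2.31$. Gene 2 alone then has a growing mode at slope $\kappa$. By Remark 1, the LMIs of [1] cannot certify any gain for this measurement. Moreover $a_1\ne a_2$. So, under Assumption 1 and for large $H$, no single linear combination of the two proteins has admissible gains.

**Example 2.** For a fully connected network with self-regulation and generic weights, Theorem 4 gives $\operatorname{fr}(W)=\lceil n/2\rceil$. Under the hypotheses of Theorem 3, with distinct mRNA degradation rates, the observer needs $\lceil n/2\rceil$ mRNA channels or $n$ protein channels. Thus the factor two is attained.

Special weights allow a larger gap. Let $w_{ij}=-1$ for $j\ge i$ and $w_{ij}=0$ otherwise. Then $W$ is nonsingular and $\operatorname{fv}(W)=n$. Adding the all-ones matrix makes it strictly lower triangular, so $\operatorname{fr}(W)=1$.

**Example 3.** The two examples of [1] use four channels and one channel, respectively, with slope bound $0.65$. Both have $\|BW\|=0.5$, so $\kappa\gamma_0\le0.325$. Their values of $\alpha\beta$ exceed $1.67$ and $0.35$. By Theorem 2(i), zero gains are already admissible in both. Each graph is a single cycle, so $\operatorname{fr}(W)=\operatorname{fv}(W)=1$. Any one mRNA or protein therefore suffices for every $H\ge2$. Under Assumption 1, one channel becomes necessary for large $H$.

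## V. Conclusions

The measurement requirement of observer (2) has been determined for steep Hill regulation and gains that serve all operating profiles. It equals the feedback rank of the coupling matrix and is attained by individual mRNAs. With proteins alone, it equals the feedback rank taken over blocks of equal mRNA kinetics. For a given Hill coefficient, diagonally scaled singular values give a sufficient condition and a necessary condition that differ by an explicit factor. Gains tuned to one profile, and the exact trade-off between separate mRNA and protein budgets, are not covered by these results.

## References

[1] Y. Han, X. Zhang, L. Wu, and Y. Wang, "State estimation for genetic regulatory networks with time-varying delays and reaction-diffusion terms," arXiv:1509.03888, 2015.

[2] X. Zhang, Y. Han, L. Wu, and Y. Wang, "State estimation for delayed genetic regulatory networks with reaction-diffusion terms," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 29, 2018.

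[3] X. Zhang, X. Fan, and L. Wu, "Reduced- and full-order observers for delayed genetic regulatory networks," *IEEE Trans. Cybern.*, vol. 48, 2018.

[4] X. Song, M. Wang, S. Song, and C. K. Ahn, "Sampled-data state estimation of reaction diffusion genetic regulatory networks via space-dividing approaches," *IEEE/ACM Trans. Comput. Biol. Bioinform.*, vol. 18, 2021.

[5] I. Belgacem, "Luenberger observers for two-gene regulatory networks with sigmoidal regulation: explicit observability conditioning, polytopic convergence certificates, and a logistic–Hill comparison," arXiv:2611.17232, 2026.

[6] B. Fiedler, A. Mochizuki, G. Kurosawa, and D. Saito, "Dynamics and control at feedback vertex sets. I: Informative and determining nodes in regulatory networks," *J. Dynam. Differential Equations*, vol. 25, 2013.

[7] R. Joly, "Observation and inverse problems in coupled cell networks," *Nonlinearity*, vol. 25, 2012.

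[8] L. Sun, W.-K. Ching, S. Azuma, and T. Akutsu, "On the observability and controllability of leaky-ReLU networks," arXiv:2608.09059, 2026.

[9] M. Darouach, M. Zasadzinski, and S. J. Xu, "Full-order observers for linear systems with unknown inputs," *IEEE Trans. Autom. Control*, vol. 39, 1994.

[10] J. P. Gauthier, H. Hammouri, and S. Othman, "A simple observer for nonlinear systems: Applications to bioreactors," *IEEE Trans. Autom. Control*, vol. 37, 1992.

[11] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[12] S. M. Rump, "Theorems of Perron–Frobenius type for matrices without sign restrictions," *Linear Algebra Appl.*, vol. 266, 1997.

[13] M. A. Kaashoek and H. J. Woerdeman, "Unique minimal rank extensions of triangular operators," *J. Math. Anal. Appl.*, vol. 131, 1988.

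[14] T. Zhang, "Plank theorems, Gaussian probabilistic estimates and Rump's 100 Euro conjecture," arXiv:2603.07423, 2026.

[15] K. Ball, "The plank problem for symmetric bodies," *Invent. Math.*, vol. 104, 1991.

[16] C. C. Travis and G. F. Webb, "Existence and stability for partial functional differential equations," *Trans. Amer. Math. Soc.*, vol. 200, 1974.

[17] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Mathematics 840. Springer, 1981.

[18] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
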